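\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\mtn}{{m\times n}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short convergence proof for the fixed point iterative method
for nuclear norm minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares with a nuclear norm penalty is a standard convex model for
recovering a low-rank matrix. Ma, Goldfarb and Chen solve it by alternating
gradient steps with shrinkage of the singular values. Their main theorem says
that the iterates converge to an optimal solution for every step size in
$(0,2/L)$, where $L$ is the squared norm of the measurement map. In this paper,
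we obtain the full theorem by making three substitutions in one elementary
inequality. The proof uses no optimality conditions, no non-expansiveness and
no convergence theorem for iterated maps, and it does not need an optimal
solution to start from. We also treat the step size $2/L$, which the theorem
excludes. There the iterates may oscillate, but the averages of consecutive
iterates converge to an optimal solution.

\medskip
\noindent{\bf Keywords.} Nuclear Norm Minimization $\cdot$ Fixed Point
Iterative Method $\cdot$ Proximal Gradient Method $\cdot$ Matrix Shrinkage
\end{abstract}

\noindent{\bf AMS subject classification.} 65K05, 90C25

\section{Introduction}

The nuclear norm regularized least squares problem is
\begin{equation}\label{prob}
\min_{X\in\br^\mtn}\ F(X):=\mu\|X\|_*+\frac12\|\A(X)-b\|_2^2 .
\end{equation}
Its data are a linear map $\A:\br^\mtn\to\br^p$, a vector $b\in\br^p$ and a
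weight $\mu>0$. The nuclear norm $\|X\|_*$, the sum of the singular values of
$X$, serves as a convex substitute for the rank. When $\A$ extracts some of the
entries of $X$, \eqref{prob} is a model for matrix completion.

Ma, Goldfarb and Chen \cite{MGC} proposed the fixed point iteration
\eqref{alg} below for this problem. They proved \cite[Theorem 4]{MGC} that it
converges to an optimal solution from any starting point whenever the step size
$\tau$ lies in $(0,2/L)$, where $L=\lambda_{\max}(A^\top A)$ and $A$ is the
matrix of $\A$. Our aim is to prove this theorem from the definitions in as few
steps as possible.

\subsection{Connections to forward-backward splitting}

The proof in \cite{MGC} adapts that of Hale, Yin and Zhang \cite{HYZ} for the
$\ell_1$ norm. It uses the subdifferential of the nuclear norm to identify
optimal solutions with fixed points. It then shows, by trace inequalities, that
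shrinkage is non-expansive, and it determines the cases of equality.

Shorter proofs are known, because the iteration is an instance of
forward-backward splitting, also called the proximal gradient method. Combettes
and Wajs \cite{CW} deduce convergence of that method from the theory of
averaged operators. Clason and Valkonen \cite[Theorem 9.6]{CV} give a direct
argument based on monotonicity of the subdifferential and a three-point
estimate for the gradient. These results are far more general than the one
considered here. Even when specialized to \eqref{prob}, however, both arguments
have to
\begin{itemize}
\item[(a)] produce an optimal solution and derive an optimality condition for
it, either a fixed point equation or a subdifferential inclusion;
\item[(b)] use that condition to compare a step from $X^k$ with a step from the
solution, and so show that the distance to the solution does not increase and
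that $X^{k+1}-X^k\to0$;
\item[(c)] show that a limit point satisfies the condition, and that the
condition implies optimality;
\item[(d)] apply (b) again, with this limit point as the solution.
\end{itemize}

\subsection{Descent arguments}

A second line of work compares the iterates with any point whose objective
value lies below theirs. Burachik et al.\ \cite{BGIS} and Kiwiel and Murty
\cite{KM} used this idea for steepest descent. For the proximal gradient method
the relevant inequality is that of Beck and Teboulle \cite{BT}; see also
\cite[Proposition 4.1]{BN}. B\"ohm and Daniilidis \cite{BD} substitute such
points into it when $\tau\le1/L$. For longer steps the inequality has an error
term of unfavorable sign. Salzo \cite[Section 3.2]{Salzo} handles such terms
through an abstract convergence principle, built on the theory of
quasi-Fej\'er sequences, and reaches the whole range $\tau<2/L$.

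Salzo's argument is the closest to ours. Lemmas \ref{lem:shrink} and
\ref{lem:key} below are known, and so is the idea of comparing with a point not
yet known to be optimal. Our contribution is to reduce what comes after these
lemmas to three substitutions. We absorb the error term by adding a multiple of
the objective value to the squared distance from a limit point. The resulting
quantity is monotone and has a subsequence tending to zero, which gives
convergence. Optimality is then read off from the same inequality. Thus the
optimality condition on which (a)--(d) rest never appears, and neither a
quasi-Fej\'er lemma nor an infinite series takes its place.

\subsection{Outline and Notation}

{\bf Outline.} Section 2 describes the algorithm and the one property of
shrinkage that we use. Section 3 proves the convergence theorem. Section 4,
which is not needed for that proof, deals with $\tau=2/L$. Section 5 contains
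closing comments. No result from the references is used in any proof.

\medskip
\noindent{\bf Notation.} We write $\ip{X}{Z}=\mathrm{Tr}(X^\top Z)$,
$\|X\|_F=\ip{X}{X}^{1/2}$, and $\|X\|_2$ for the operator norm. For vectors,
$\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ are Euclidean. We put
$f(X)=\frac12\|\A(X)-b\|_2^2$ and $g^k=\A^*(\A(X^k)-b)$, where $\A^*$ is the
adjoint of $\A$. By the definition of $L$, we have
$\|\A(X)\|_2^2\le L\|X\|_F^2$ for all $X$.

\section{Fixed point iterative algorithm}

Given $X^0\in\br^\mtn$ and $\tau>0$, the algorithm of \cite{MGC} computes
\begin{equation}\label{alg}
X^{k+1}=S_{\tau\mu}(X^k-\tau g^k),\qquad k=0,1,\ldots,
\end{equation}
with the following operator $S_\nu$.

\begin{definition}[Matrix Shrinkage Operator]
If $\nu>0$ and $Y=\sum_i\sigma_iu_iv_i^\top$ is a singular value decomposition
(SVD), then $S_\nu(Y):=\sum_i\max\{\sigma_i-\nu,0\}\,u_iv_i^\top$.
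\end{definition}

The next lemma is the inequality form of the fact that $S_\nu$ is the proximal
map of $\nu\|\cdot\|_*$ \cite{CCS,MGC}.

\begin{lemma}\label{lem:shrink}
If $X=S_\nu(Y)$, then for every $Z\in\br^\mtn$,
\[
\nu\|X\|_*-\nu\|Z\|_*\le\ip{Y-X}{X-Z}.
\]
\end{lemma}

\begin{proof}
The matrix $W=Y-X=\sum_i\min\{\sigma_i,\nu\}\,u_iv_i^\top$ satisfies
$\|W\|_2\le\nu$. Let $Z=\sum_j\gamma_jy_jz_j^\top$ be an SVD. Then
\[
\ip{W}{X}=\sum_{\sigma_i>\nu}\nu(\sigma_i-\nu)=\nu\|X\|_*,
\qquad
\ip{W}{Z}=\sum_j\gamma_j\,y_j^\top Wz_j\le\nu\|Z\|_* .
\]
Subtracting gives the claim.
\end{proof}

For the iteration \eqref{alg}, Lemma \ref{lem:shrink} reads
\begin{equation}\label{eq:shrink}
\tau\mu\|X^{k+1}\|_*-\tau\mu\|Z\|_*\le\ip{X^k-X^{k+1}-\tau g^k}{X^{k+1}-Z}.
\end{equation}

\section{Convergence results}

We first add the least squares term to \eqref{eq:shrink}.

\begin{lemma}\label{lem:key}
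For every $\tau>0$, $k\ge0$ and $Z\in\br^\mtn$,
\begin{equation}\label{eq:key}
2\tau\bigl(F(X^{k+1})-F(Z)\bigr)\le
\|X^k-Z\|_F^2-\|X^{k+1}-Z\|_F^2+(\tau L-1)\|X^{k+1}-X^k\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Evaluating the identity
$f(X)=f(X^k)+\ip{g^k}{X-X^k}+\frac12\|\A(X-X^k)\|_2^2$ at $X=X^{k+1}$ and at
$X=Z$ gives
\[
f(X^{k+1})-f(Z)\le\ip{g^k}{X^{k+1}-Z}+\frac L2\|X^{k+1}-X^k\|_F^2 .
\]
Multiply this by $2\tau$ and add twice \eqref{eq:shrink}. The terms in $g^k$
cancel, leaving
\[
2\tau\bigl(F(X^{k+1})-F(Z)\bigr)\le
2\ip{X^k-X^{k+1}}{X^{k+1}-Z}+\tau L\|X^{k+1}-X^k\|_F^2 .
\]
This is \eqref{eq:key}, since $2\ip{B}{C}=\|B+C\|_F^2-\|B\|_F^2-\|C\|_F^2$.
\end{proof}

The theorem of Ma, Goldfarb and Chen follows from three choices of $Z$ in
\eqref{eq:key}.

\begin{theorem}\label{thm:main}
Let $\tau\in(0,2/L)$. For every $X^0\in\br^\mtn$, the iterates \eqref{alg}
converge to an optimal solution of \eqref{prob}.
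\end{theorem}

\begin{proof}
{\bf Take $Z=X^k$.} With $c=2\tau/(2-\tau L)>0$, we get
\begin{equation}\label{eq:descent}
\|X^{k+1}-X^k\|_F^2\le c\,\bigl(F(X^k)-F(X^{k+1})\bigr).
\end{equation}
So $F(X^k)$ is non-increasing, and $\mu\|X^k\|_*\le F(X^k)\le F(X^0)$. Hence a
subsequence of $\{X^k\}$ converges to some $\bar X$. As $F$ is continuous,
$F(X^k)$ decreases to $F(\bar X)$.

{\bf Take $Z=\bar X$.} The left side of \eqref{eq:key} is nonnegative, and
$\tau L-1<1$. By \eqref{eq:descent},
\[
\|X^{k+1}-\bar X\|_F^2\le\|X^k-\bar X\|_F^2+c\,\bigl(F(X^k)-F(X^{k+1})\bigr).
\]
That is, $\|X^k-\bar X\|_F^2+c\,\bigl(F(X^k)-F(\bar X)\bigr)$ is
non-increasing. It tends to zero along the subsequence, and therefore along the
whole sequence. Thus $X^k\to\bar X$.

{\bf Take any fixed $Z$.} As $k\to\infty$, the right side of \eqref{eq:key}
now tends to zero. Hence $F(\bar X)\le F(Z)$.
\end{proof}

\section{The step size $\tau=2/L$}

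The interval in Theorem \ref{thm:main} cannot be closed on the right. Let
$m=n=p=1$ and $F(x)=|x|+\frac12(x-2)^2$, so that $L=1$. For $\tau=2$ the
iteration is $x^{k+1}=S_2(4-x^k)$, and from $x^0=0$ it produces
$0,2,0,2,\ldots$. The average of the two values is, however, the optimal
solution $x=1$. We show that averaging always works. This case does arise in
practice: $L=1$ for matrix completion, and some of the experiments in
\cite[Section 7.2]{MGC} use $\tau=2$, although with an approximate SVD.

We replace $F$ by the symmetric function
\[
\Phi(P,Q):=2\tau\bigl(\mu\|P\|_*+\mu\|Q\|_*+\ip{\A(P)-b}{\A(Q)-b}\bigr)
+\|P-Q\|_F^2
\]
and put $\phi_k=\Phi(X^k,X^{k+1})$. Energies of two consecutive states are
familiar from the study of period-two orbits in symmetric neural networks
\cite{Koiran,MW}. The next proof follows the pattern of the three-point and
four-point argument of Csisz\'ar and Tusn\'ady \cite{CT} for alternating
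minimization.

\begin{lemma}\label{lem:two}
Let $\tau>0$ and $\tau L\le2$. For every $k\ge0$ and $P,Q\in\br^\mtn$,
\begin{equation}\label{eq:two}
\phi_{k+1}-\Phi(P,Q)\le\|X^k-P\|_F^2-\|X^{k+2}-P\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Expanding $\Phi$ and then using \eqref{eq:shrink}, we have for every $Z$
\begin{align}
\Phi(X^k,Z)-\phi_k
&=\|X^{k+1}-Z\|_F^2+2\tau\mu\bigl(\|Z\|_*-\|X^{k+1}\|_*\bigr)\notag\\
&\qquad+2\ip{X^k-X^{k+1}-\tau g^k}{X^{k+1}-Z}\notag\\
&\ge\|X^{k+1}-Z\|_F^2 .\label{eq:three}
\end{align}
The self-adjoint operator $M=I-\tau\A^*\A$ has its eigenvalues in $[-1,1]$.
Apart from terms that depend on at most one of its arguments, $\Phi(P,Q)$
equals $-2\ip{P}{M(Q)}$. Therefore
\begin{align*}
\Phi(X^k,Q)+\Phi(P,X^{k+1})-\phi_k-\Phi(P,Q)
&=2\ip{X^k-P}{M(X^{k+1}-Q)}\\
&\le\|X^k-P\|_F^2+\|X^{k+1}-Q\|_F^2 .
\end{align*}
By \eqref{eq:three} and symmetry,
$\Phi(X^k,Q)\ge\phi_k+\|X^{k+1}-Q\|_F^2$ and
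$\Phi(P,X^{k+1})\ge\phi_{k+1}+\|X^{k+2}-P\|_F^2$. Inserting these two bounds on
the left gives \eqref{eq:two}.
\end{proof}

\begin{theorem}\label{thm:end}
Let $\tau>0$ and $\tau L\le2$. For every $X^0\in\br^\mtn$, the sequences
$\{X^{2j}\}$ and $\{X^{2j+1}\}$ converge, and $\frac12(X^k+X^{k+1})$ converges
to an optimal solution of \eqref{prob}.
\end{theorem}

\begin{proof}
We have
$\ip{\A(P)-b}{\A(Q)-b}=2f\bigl(\frac{P+Q}2\bigr)-\frac14\|\A(P-Q)\|_2^2$.
Since $\tau L\le2$, this and the triangle inequality give
\begin{equation}\label{eq:mid}
\Phi(P,Q)\ge2\tau\mu\bigl(\|P\|_*+\|Q\|_*\bigr)
+4\tau f\Bigl(\frac{P+Q}2\Bigr)\ge4\tau F\Bigl(\frac{P+Q}2\Bigr).
\end{equation}
We again make three substitutions, this time in \eqref{eq:two}.

Taking $(P,Q)=(X^k,X^{k+1})$ shows that $\phi_k$ is non-increasing. By the
first inequality in \eqref{eq:mid}, the iterates are bounded. So the pairs
$(X^{2j},X^{2j+1})$ have a limit point $(\bar P,\bar Q)$, and $\phi_k$
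decreases to $\Phi(\bar P,\bar Q)=\Phi(\bar Q,\bar P)$.

Taking $(P,Q)=(\bar P,\bar Q)$ for even $k$ and $(P,Q)=(\bar Q,\bar P)$ for odd
$k$ shows that $\|X^{2j}-\bar P\|_F$ and $\|X^{2j+1}-\bar Q\|_F$ are
non-increasing. Each has a subsequence tending to zero, so $X^{2j}\to\bar P$
and $X^{2j+1}\to\bar Q$.

Finally, take $P=Q=Z$ for any fixed $Z$, and let $k\to\infty$ through even
values. We get $\Phi(\bar P,\bar Q)\le\Phi(Z,Z)=4\tau F(Z)$. By \eqref{eq:mid},
$\frac12(\bar P+\bar Q)$ is optimal.
\end{proof}

\section{Conclusions and discussions}

We have derived the convergence theorem of \cite{MGC}, on its whole range of
step sizes, from the single inequality \eqref{eq:key}. The only tools were the
SVD, the expansion of a square and the Bolzano--Weierstrass theorem. The
existence of an optimal solution came out as a by-product.

The proof does not rely on applying the same map at every iteration. It
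therefore also covers step sizes $\tau_k$ that vary in an interval
$[\tau_{\min},\tau_{\max}]\subset(0,2/L)$, a case known from \cite{CW}; one
only has to take $c=2\tau_{\max}/(2-\tau_{\max}L)$. For the constant step size
$2/L$, Theorem \ref{thm:end} shows that it is enough to output the average of
the last two iterates. We are not aware of an earlier statement of this fact.
Both theorems assume exact SVDs, as does \cite[Theorem 4]{MGC}, so they do not
apply to the randomized algorithm FPCA of that paper.

\begin{thebibliography}{99}

\bibitem{BT}
Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for
linear inverse problems. SIAM J. Imaging Sci. \textbf{2}, 183--202 (2009)

\bibitem{BN}
Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward-backward
splitting method with linesearches. arXiv:1501.02501 (2015)

\bibitem{BD}
B\"ohm, A., Daniilidis, A.: Ubiquitous algorithms in convex optimization
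generate self-contracted sequences. arXiv:2003.04201 (2020)

\bibitem{BGIS}
Burachik, R., Gra\~na Drummond, L.M., Iusem, A.N., Svaiter, B.F.: Full
convergence of the steepest descent method with inexact line searches.
Optimization \textbf{32}, 137--146 (1995)

\bibitem{CCS}
Cai, J.-F., Cand\`es, E.J., Shen, Z.: A singular value thresholding algorithm
for matrix completion. SIAM J. Optim. \textbf{20}, 1956--1982 (2010)

\bibitem{CV}
Clason, C., Valkonen, T.: Introduction to Nonsmooth Analysis and Optimization.
arXiv:2001.00216 (2020)

\bibitem{CW}
Combettes, P.L., Wajs, V.R.: Signal recovery by proximal forward-backward
splitting. Multiscale Model. Simul. \textbf{4}, 1168--1200 (2005)

\bibitem{CT}
Csisz\'ar, I., Tusn\'ady, G.: Information geometry and alternating minimization
procedures. Statistics and Decisions, Supplement Issue \textbf{1}, 205--237
(1984)

\bibitem{HYZ}
Hale, E.T., Yin, W., Zhang, Y.: A fixed-point continuation method for
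$\ell_1$-regularized minimization with applications to compressed sensing.
Tech. rep. CAAM TR07-07, Rice University (2007)

\bibitem{KM}
Kiwiel, K.C., Murty, K.: Convergence of the steepest descent method for
minimizing quasiconvex functions. J. Optim. Theory Appl. \textbf{89}, 221--226
(1996)

\bibitem{Koiran}
Koiran, P.: Dynamics of discrete time, continuous state Hopfield networks.
Neural Computation \textbf{6}, 459--468 (1994)

\bibitem{MGC}
Ma, S., Goldfarb, D., Chen, L.: Fixed point and Bregman iterative methods for
matrix rank minimization. Math. Program. \textbf{128}, 321--353 (2011).
arXiv:0905.1643

\bibitem{MW}
Marcus, C.M., Westervelt, R.M.: Dynamics of iterated-map neural networks.
Phys. Rev. A \textbf{40}, 501--504 (1989)

\bibitem{Salzo}
Salzo, S.: The variable metric forward-backward splitting algorithm under mild
differentiability assumptions. SIAM J. Optim. \textbf{27}, 2153--2181 (2017).
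arXiv:1605.00952

\end{thebibliography}

\end{document}
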